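\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ECM}{\widehat{\Sigma}_n}
\newcommand{\hS}{\widehat{S}_n}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fm}{\mathfrak{m}}
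\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fb}{\mathfrak{b}}

\title{Total variation limit theorems for the flag of principal subspaces in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rabenoro and Pennec obtained, in fixed dimension, the weak limit of a geometric splitting of the eigenvectors of a Gaussian sample covariance matrix, and deduced confidence regions for the flag of principal subspaces. We prove a non-asymptotic version of their theorem in total variation. The constants are absolute, so the dimension, the multiplicities and the eigenvalues may all vary with the sample size. Joint normality of the whole flag meets one further obstruction, which we compute and remove. We also find the dimension at which the confidence regions lose their level, correct them beyond it, and answer the question of these authors on Kullback--Leibler convergence to the Haar measure.
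\end{abstract}

\section{Introduction}

The subject of this article is the distribution of the subspaces produced by principal component analysis (PCA) when the dimension is not fixed. We observe $n\ge d$ iid centered Gaussian vectors of $\R^d$, with covariance matrix $\Sigma$ and sample covariance matrix $\ECM$, so that $n\ECM$ is Wishart with $n$ degrees of freedom. (If the mean is estimated, $n$ is the sample size minus one.) The distinct eigenvalues of $\Sigma$ are $\lambda_1>\dots>\lambda_r>0$, where $r\ge2$, and their multiplicities form the \textit{type} $\I=(q_1,\dots,q_r)$. The eigenspaces are the principal subspaces (PS's). Together they make up a \textit{flag} $F^\I(\Sigma)$.

For fixed $\Sigma$, the limiting law of the sample eigenvectors is due to Anderson \cite{And}, and inference on one PS to Tyler \cite{Tyl}. Rabenoro and Pennec \cite{RP} treat the whole flag. They split the sample eigenvectors into Riemannian Logarithms $G_n^i$ in Grassmannians and rotations $H_n^i\in O(q_i)$. Their main theorem gives Gaussian weak limits for the former and conditional Haar limits for the latter, and leads to a statistic $\hS$ with a $\chi^2$ limit.

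In growing dimension, the available approximations mostly concern real-valued functionals. The squared Frobenius error of a spectral projector is studied in \cite{KL,NSU,JW}. L\"offler \cite{Lof} proves the asymptotic normality of a Wald statistic for one projector, under a sufficient condition that reads $d=o(n^{2/3})$ in a spiked model. Projections of spiked eigenvectors on given directions are treated in \cite{BDWW} for $d$ proportional to $n$. At the other end, \cite{SW} gives the exact density of the leading eigenvectors as a series of zonal polynomials. For the \textit{entries} of a Wishart matrix, normality in total variation is well understood. It holds iff $d^3=o(n)$ \cite{BDER,JL}, the critical window is described in \cite{RR}, and for subsets of entries the thresholds involve subgraph counts, among them the number of triangles \cite{BBH}. We know of no such result for the flag of eigenspaces, which is a nonlinear function of all the entries.

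Our results are expressed through
\begin{equation}\label{param}
D=\sum_{i<j}q_iq_j,\qquad T=\sum_{i<j<k}q_iq_jq_k,\qquad
g=\min_{i<r}\frac{\lambda_i-\lambda_{i+1}}{\lambda_i},\qquad
\varepsilon=\frac{d\sqrt D}{ng^2}.
\end{equation}
Here $D$ is the dimension of the flag manifold and $g$ is the smallest \textit{relative} gap. Neither $r$ nor the condition number is restricted. We prove that each $G_n^i$ and each $H_n^i$ is within $C\varepsilon$ of its limit in total variation, with $C$ absolute. For the standardized coordinates $Z_n$ of the whole flag and their Gaussian limit $Z$, we obtain a formula for $\TV(Z_n,Z)$ up to $C\varepsilon$. It implies
\begin{equation}\label{introTV}
C^{-1}\min\big(1,\sqrt{T/n}\big)-C\varepsilon\ \le\ \TV(Z_n,Z)\ \le\ C\sqrt{T/n}+C\varepsilon .
\end{equation}
The term $\sqrt{T/n}$ disappears after a quadratic change of coordinates which is the same for all spectra.

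Suppose for instance that $g$ is bounded below. With a bounded number of spikes, all these distances tend to $0$ when $d=o(n^{2/3})$. For any type, each PS and the corrected flag are Gaussian when $d=o(n^{1/2})$. Within this range, the uncorrected full flag is Gaussian if and only if $d=o(n^{1/3})$.

We then show that $\hS$ behaves as $\chi^2_D+\fb/n$, with an explicit $\fb>0$. For fixed eigenvalues and $d=o(n)$, it follows that the confidence regions of \cite{RP} have their nominal level if and only if $d\sqrt D=o(n)$. Subtracting an estimate of $\fb/n$ extends their validity to $d^3D=o(n^3)$. Transitions of this kind are known for likelihood ratio tests on means and covariances \cite{HMZX}.

Our method rests on a chart of the flag manifold in which the cubic term of the Wishart log-density does not depend on the spectrum. The sample eigenvalues are integrated out by an identity of Stein--Haff type \cite{Haff}, and the resulting estimate of the score is converted into total variation by a Gaussian $L^1$ Poincar\'e inequality \cite{Pis}. For $\hS$, we borrow from Koltchinskii and Lounici \cite{KL} the idea of treating the perturbative remainder by Gaussian concentration, separately from its mean. The use of relative gaps is in the spirit of \cite{JW}.

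Section \ref{sec2} recalls the results of \cite{RP}. Section \ref{sec3} builds the chart and establishes its deterministic properties. Section \ref{sec4} states the main result, Theorem \ref{main}, and then treats $\hS$ and the confidence regions. Section \ref{sec5} lists the questions left open. The probabilistic proofs are in the Appendix.

\section{Review of the results of Rabenoro and Pennec}\label{sec2}

\subsection{Preliminaries}

We work in an orthonormal basis of eigenvectors of $\Sigma$, so that $\Sigma=\Delta:=\mathrm{Diag}(\lambda_1I_{q_1},\dots,\lambda_rI_{q_r})$. The type cuts a $d\times d$ matrix $F$ into blocks $F^{(i,j)}$ and column blocks $F^{(i)}$. Let $P_0^i$ be the projector onto the $i$-th group of coordinates, and $O(\I)=\prod O(q_i)$ the group of block-diagonal orthogonal matrices. Set
\[
\dg F=\sum_iP_0^iFP_0^i,\qquad \off F=F-\dg F .
\]
We denote by $\fd$ the space of block-diagonal symmetric matrices. The symmetric, resp. skew-symmetric, matrices with $\dg F=0$ form the space $\fs$, resp. $\fm$. Both have dimension $D$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\dg$ contracts all three. Gradients and Lipschitz constants refer to $\|\cdot\|_F$, and $\partial F[h]$ is the differential of a map $F$ in the direction $h$.

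The letters $i,j$ index blocks, while $a,b,c$ index coordinates. We write $\lambda_a$ and $q_a$ for the eigenvalue and the size of the block containing $a$, and $a\not\sim b$ when $a,b$ lie in different blocks. The symbol $\sum^*$ denotes a sum over the $6T$ ordered triples $(a,b,c)$ lying in three different blocks. Finally, $Z$ is a random element of $\fs$ whose $D$ free entries are iid $\mathcal N(0,1)$.

\subsection{Statement of the results}

Let $E_n\in O(d)$ be the matrix of eigenvectors of $\ECM$, ordered by decreasing eigenvalue and signed so that its diagonal is non-negative. Almost surely it is well defined and its diagonal blocks are invertible. In the Grassmannian of projectors of rank $q_i$, there is then a unique minimal geodesic from $E_n^{(i)}(E_n^{(i)})'$ to $P_0^i$. Its horizontal lift to the Stiefel manifold, started at $E_n^{(i)}$, ends at a frame $I_d^{(i)}H_n^i$. This defines $H_n^i\in O(q_i)$. Set also
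\[
G_n^i=\sqrt n\,\Log_{P_0^i}\big(E_n^{(i)}(E_n^{(i)})'\big).
\]
Let $G^i$ be the symmetric matrix whose only non-zero blocks are
\begin{equation}\label{Gi}
(G^i)^{(j,i)}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i-\lambda_j}\,Z^{(j,i)},\qquad j\neq i,
\end{equation}
and their transposes. Let $H^1,\dots,H^r$ be independent, where $H^i$ has the \textit{conditional Haar law}, that is, the Haar law on $O(q_i)$ conditioned on a non-negative diagonal.

Put $\sigma_{ij}^2=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. Let $\widehat\lambda_i$ be the average of the $i$-th group of sample eigenvalues, and define $\widehat\sigma_{ij}$ from the $\widehat\lambda_i$ in the same way. The statistic of \cite{RP} is
\[
\hS=\frac12\sum_{i\ne j}\widehat\sigma_{ij}^{-2}\,\big\|(G_n^i)^{(j,i)}\big\|_F^2 .
\]
It depends only on the sample and on $F^\I(\Sigma)$. We call $S_n$ the same expression with $\sigma_{ij}$ in place of $\widehat\sigma_{ij}$.

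\begin{theorem}[\cite{RP}]\label{thmRP}
Fix $\Sigma$ and let $n\to\infty$. Then $G_n^i\to G^i$ and $H_n^i\to H^i$ in distribution for each $i$, and $\hS\to\chi^2_D$ in distribution.
\end{theorem}

The confidence region $R_{n,\alpha}$ of \cite{RP} is the set of flags which, substituted for $F^\I(\Sigma)$, make $\hS$ at most the quantile $\chi^2_D(1-\alpha)$. It is conjectured there that $H_n^i\to H^i$ also holds in Kullback--Leibler (KL) divergence.

\section{Preliminaries of geometry}\label{sec3}

This section is deterministic. From now on, $C$ and the constants implicit in $\lesssim$ and $O(\cdot)$ are absolute.

\subsection{The geometric splitting as a polar decomposition}

Let $\varphi(s)=\arccos(s)/\sqrt{1-s^2}$. This function is analytic at $1$, with $\varphi(1+s)=1-s/3+O(s^2)$.

\begin{lemma}\label{polar}
There is a unique factorization $E_n=Q_nH_n$ with $H_n\in O(\I)$ and $\dg Q_n$ symmetric positive definite. Moreover $H_n=\mathrm{Diag}(H_n^1,\dots,H_n^r)$, and
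\[
G_n^i=\sqrt n\,\big(\cG P_0^i+P_0^i\cG'\big),\qquad\text{where }\ \cG=\cG(Q_n):=\off(Q_n)\,\varphi(\dg Q_n).
\]
\end{lemma}

\begin{proof}
The factorization is given by the polar decompositions of the diagonal blocks of $E_n$. Write $Q_n^{(i,i)}=V\cos\Theta\,V'$ with $V$ orthogonal and $\Theta$ diagonal with entries in $[0,\pi/2)$. Then $Q_n^{(i)}=(I_d^{(i)}V\cos\Theta+V_\perp\sin\Theta)V'$, where $P_0^iV_\perp=0$ and the columns of $V_\perp$ attached to non-zero angles are orthonormal. The curve
\[
\gamma(s)=\big(I_d^{(i)}V\cos s\Theta+V_\perp\sin s\Theta\big)V'H_n^{(i,i)},\qquad 0\le s\le1,
\]
projects onto the minimal geodesic (see \cite{BZA}), and it is horizontal because $\gamma'\dot\gamma=0$. It joins $I_d^{(i)}H_n^{(i,i)}$ to $E_n^{(i)}$. The Logarithm is the derivative of $\gamma\gamma'$ at $0$, and $V_\perp\Theta V'=\cG^{(i)}$.
\end{proof}

\subsection{A chart adapted to the spectrum}

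Set $F^\sharp=\Delta^{-1/2}F\Delta^{1/2}$, $F^\flat=\Delta^{1/2}F\Delta^{-1/2}$ and $\delta F=F^\sharp-F^\flat$. Thus
\[
(\delta F)_{ab}=\frac{\lambda_b-\lambda_a}{\sqrt{\lambda_a\lambda_b}}\,F_{ab},
\]
and $\delta$ is a bijection from $\fm$ onto $\fs$. We decompose $x\in\Sym$ as $x=z+\beta$ with $z\in\fs$ and $\beta\in\fd$. Define $Y\in\fm$ by $\delta Y=z$, and let $A=Y^\sharp$. Then $Y^\flat=-A'$ and $A+A'=z$. We use two norms on $\Sym$:
\[
|x|=\max(\|z\|,\|\beta\|),\qquad \nu=\nu(x)=|x|/g+\|A\| .
\]

\begin{lemma}\label{schur}
Let $L=\lceil\log_2r\rceil$. Then $\|Y\|_F,\|A\|_F\le\|z\|_F/g$ and $\|Y\|\le\|A\|\le L\|z\|/g$.
\end{lemma}

\begin{proof}
The Frobenius bounds hold entrywise, since $A_{ab}=\lambda_bz_{ab}/(\lambda_b-\lambda_a)$. The matrix $Y$ is normal and similar to $A$, so $\|Y\|\le\|A\|$.

If $J_1$ and $J_2$ are unions of blocks and $J_1$ precedes $J_2$, then
\[
A_{J_2J_1}=\sum_{k\ge0}\Delta_{J_2}^kz_{J_2J_1}\Delta_{J_1}^{-k},\qquad
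A_{J_1J_2}=-\sum_{k\ge1}\Delta_{J_1}^{-k}z_{J_1J_2}\Delta_{J_2}^{k}.
\]
Both have norm at most $\|z\|\sum_k(1-g)^k=\|z\|/g$. Repeated bisection of $\{1,\dots,r\}$ writes $A$ as a sum of $L$ matrices, each made of such submatrices lying in disjoint rows and disjoint columns.
\end{proof}

Let $\theta=c_0g/L^2$ and $\cU=\{x:|x|<\theta\}$, where $c_0$ is a small absolute constant. On $\cU$ we have $\nu\le2L|x|/g\le2c_0/L$. The next definition keeps track of remainders without losing powers of $d$.

\begin{definition}
For a smooth matrix-valued map $F$ on $\cU$ and $k\ge1$, we write $F=\cO_k$ if
\[
\|F\|\lesssim\nu^k,\qquad \|F\|_F\lesssim\nu^{k-1}\|z\|_F/g,\qquad \|\partial F[h]\|_F\lesssim\nu^{k-1}\|h\|_F/g .
\]
For a smooth real function $f$ on $\cU$, we write $f=\cR_k$ if $|f|\lesssim\nu^k\|z\|_F^2$ and $\|\nabla f\|_F\lesssim\nu^k\|z\|_F$.
\end{definition}

By Lemma \ref{schur}, $z/g$, $Y$ and $A$ are $\cO_1$. The classes are stable under $\dg$, $\off$, transposition and multiplication by a fixed contraction. The inequality $\|F_1F_2\|_F\le\|F_1\|\|F_2\|_F$ and the Leibniz rule give
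\[
\cO_k\cO_l=\cO_{k+l},\qquad \beta\,\cO_k=g\,\cO_{k+1},\qquad g^2\tr(\cO_k\cO_l)=\cR_{k+l-2}.
\]
The constants grow at most geometrically with the number of factors. So, for $c_0$ small, these rules apply termwise to the finitely many power series used below.

\begin{lemma}\label{inverse}
Let $\mathbb V$ be $\Sym$ or $\fs$, and let $\Psi:\cU\cap\mathbb V\to\mathbb V$ satisfy $\Psi(x)=x+g\cO_2$. If $c_0$ is small enough, then $\Psi$ is a diffeomorphism onto an open set containing $\{y\in\mathbb V:|y|<\theta/2\}$, and $\Psi^{-1}$ is $2$-Lipschitz. Moreover $\Psi$ changes each of $|x|$, $\nu(x)$ and $\|\off x\|_F$ by a factor at most $2$.
\end{lemma}

\begin{proof}
Let $F=\Psi-\mathrm{id}$. We have $|F|\lesssim g\nu^2\lesssim c_0|x|$, $\nu(F)\lesssim L\nu^2\lesssim c_0\nu$ and $\|F\|_F\lesssim c_0\|z\|_F$. Also $F$ is $Cc_0$-Lipschitz on the convex set $\cU\cap\mathbb V$. This gives everything except the claim on the image. If $|y|<\theta/2$, then $x\mapsto y-F(x)$ maps the ball $\{|x|\le2|y|\}$ into itself, and Brouwer's theorem applies.
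\end{proof}

The chart is given by the orthogonal matrix
\[
Q=Q(z)=Y+(I_d+Y^2)^{1/2}.
\]
Its diagonal blocks are symmetric positive definite, as in Lemma \ref{polar}. Put $K=Q^\sharp=I_d+A+\cO_2$. We have $\delta(Y^k)=\sum_{l<k}A^lz(-A')^{k-1-l}=g\cO_k$. In terms of the skew-symmetric matrix
\[
z_2:=\delta(Y^2)=Az-zA',
\]
we obtain $\delta Q=z+\frac12z_2+g\cO_4$, where $\delta Q-z$ is skew-symmetric. Since $\Delta$ commutes with block-diagonal matrices, $\cG=\cG(Q)$ satisfies
\begin{equation}\label{dG}
\delta\cG=\delta(Q)\,\varphi(\dg Q)=z+\tfrac12z_2-\tfrac16z\dg(Y^2)+g\cO_4 .
\end{equation}

As $Q^\flat=(K')^{-1}$, we have $KK'-I_d=\delta(Q)K'$ and $K'K-I_d=K'\delta Q$. Therefore
\begin{equation}\label{Phi}
\Phi(x):=K(I_d+\beta)K'-I_d=x+g\cO_2,
\end{equation}
and Lemma \ref{inverse} applies to $\Phi$. This map encodes a block diagonalization:
\begin{equation}\label{QBQ}
\Delta^{1/2}\big(I_d+\Phi(x)\big)\Delta^{1/2}=QBQ',\qquad B:=\Delta(I_d+\beta).
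\end{equation}
Since $\|\beta\|\le g/4$, the spectra of the blocks of $B$ are disjoint and in decreasing order. More precisely, the eigenvalues $\mu_a$ of $B$ satisfy $(\mu_a-\mu_b)/(\lambda_a-\lambda_b)\ge1/2$ for $a\not\sim b$.

\subsection{Two expansions in the chart}

The Wishart density will involve the matrix
\[
M:=\dg(K'K)-I_d=\dg\big((K'-I_d)\,\delta Q\big)=M_2+g\cO_3,\qquad M_2:=\dg(A'z)=g\cO_2 .
\]
The middle expression and the inequality $\|F_1F_2\|_1\le\|F_1\|_F\|F_2\|_F$ give
\begin{equation}\label{nuclear}
\|\partial M[h]\|_1\lesssim\|z\|_F\|h\|_F/g,\qquad \|\partial M[z]-2M_2\|_1\lesssim\nu\|z\|_F^2/g .
\end{equation}
In the following expansion, the cubic term is free of the eigenvalues.

\begin{lemma}\label{trM}
$\tr M=\frac12\|z\|_F^2+\frac16\tr z^3+\frac18\|z_2\|_F^2+\cR_3$.
\end{lemma}

\begin{proof}
We have $\tr M=\|K\|_F^2-d$ and $K(-z)=K(z)^{-1}$. So the even part of $z\mapsto\tr M$ is
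\[
\tfrac12\|K-(K')^{-1}\|_F^2=\tfrac12\|\delta Q\|_F^2=\tfrac12\|z\|_F^2+\tfrac18\|z_2\|_F^2+\cR_4 .
\]
The odd part is $\tr\sinh\ell$, where $\ell=\log(KK')$. Here $\tr\ell=0$, and $\ell=z+\ell_2+g\cO_3$ with $\ell_2=g\cO_2$ quadratic in $z$. Hence
\[
\tr\sinh\ell=\tr(\sinh\ell-\ell)=\tfrac16\tr z^3+\tfrac12\tr(z^2\ell_2)+\cR_3 .
\]
Taking the odd part of both sides removes the quartic term.
\end{proof}

Regard $Q$ as a function of $Y$. The invariant measure of the flag manifold has density $J=\det\cJ$ in the chart, where $\cJ$ is the operator $\xi\mapsto\off(Q'\,\partial Q[\xi])$ on $\fm$.

\begin{lemma}\label{jac}
For $\dot Y\in\fm$,
\[
\partial\log J[\dot Y]=\tfrac14\sum\nolimits^*Y_{ab}\dot Y_{ab}+O\big((1+d\|Y\|)\,\|Y\|_F\|\dot Y\|_F\big).
\]
In particular, $\|\nabla_z\log J\|_F\lesssim d\|z\|_F/g^2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\fm$. Then $\cJ\xi$ is a series of terms $\Pi(Y^k\xi Y^l)$ with geometrically bounded coefficients, which begins with
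\[
\cJ\xi=\xi+\cJ_1(Y)\xi-\tfrac12\Pi(Y\xi Y)+\cdots,\qquad \cJ_1(Y)\xi=\tfrac12\Pi(\xi Y-Y\xi).
\]
The operator $\xi\mapsto\Pi(F\xi\widetilde F)$ has Hilbert--Schmidt norm at most $\|F\|_F\|\widetilde F\|_F$. Its trace is
\[
\tfrac12\sum_{a\not\sim b}\big(F_{aa}\widetilde F_{bb}-F_{ab}\widetilde F_{ab}\big),
\]
which is at most $\|F\|_1\|\widetilde F\|_1$ in absolute value. The diagonals of $Y$ and $\dot Y$ vanish. So the terms of $\cJ$ of degree $1$, $2$ and $\ge3$ contribute respectively $0$, $O(\|Y\|_F\|\dot Y\|_F)$ and $O(d\|Y\|\|Y\|_F\|\dot Y\|_F)$ to $\tr\partial\cJ[\dot Y]$.

In Hilbert--Schmidt norm, we have $\cJ_1(Y)=O(\sqrt d\|Y\|_F)$ and
\[
\cJ^{-1}-\mathrm{id}=-\cJ_1(Y)+O(\sqrt d\|Y\|\|Y\|_F),\qquad
\partial\cJ[\dot Y]=\cJ_1(\dot Y)+O(\sqrt d\|Y\|\|\dot Y\|_F).
\]
Insert these in $\partial\log J=\tr\partial\cJ+\tr((\cJ^{-1}-\mathrm{id})\partial\cJ)$. The main term is $-\tr(\cJ_1(Y)\cJ_1(\dot Y))$. In the basis of $\fm$ indexed by pairs, $\cJ_1(Y)$ is skew-symmetric. Its only non-zero entries are $\pm Y_{ab}/2$, between $\{a,c\}$ and $\{b,c\}$ with $a,b,c$ in three different blocks. This gives the stated sum.
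\end{proof}

\section{Limit theorem and estimation of the flag in growing dimension}\label{sec4}

\subsection{Statement of main theorem}

In the limit, the block $(i,j)$ appears twice, in $G^i$ and in $G^j$, with opposite signs. To obtain $D$ coordinates for the flag, we average the two copies and standardize. Thus we define $Z_n,W_n\in\fs$ by
\[
Z_n^{(i,j)}=\frac{\lambda_i-\lambda_j}{2\sqrt{\lambda_i\lambda_j}}\,\big(G_n^i-G_n^j\big)^{(i,j)},\qquad
W_n=Z_n+\frac{\off(Z_n^2)}{6\sqrt n}.
\]
By Lemma \ref{polar}, $Z_n$ is the symmetric part of $\sqrt n\,\delta\cG(Q_n)$. By \eqref{dG} and Lemma \ref{inverse}, each of $Z_n$ and $W_n$ determines the sample flag in a neighborhood of $F^\I(\Sigma)$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $n\ge d$, all types and all eigenvalues, with $T$ and $\varepsilon$ as in \eqref{param}.

\smallskip\noindent
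$(i)$ For each $i$, $\TV(G_n^i,G^i)\le C\varepsilon$.

\smallskip\noindent
$(ii)$ We have
\[
\big|\TV(Z_n,Z)-\Upsilon\big|\le C\varepsilon,\qquad\text{where }\
\Upsilon=\E\left(1-\exp\Big(-\frac{\tr Z^3}{12\sqrt n}-\frac T{8n}\Big)\right)_+ .
\]
Moreover $C^{-1}\min(1,\sqrt{T/n})\le\Upsilon\le C\sqrt{T/n}$, and $1-\Upsilon\le Cn/T$ if $T>0$.

\smallskip\noindent
$(iii)$ $\TV(W_n,Z)\le C\varepsilon$.

\smallskip\noindent
$(iv)$ $\TV\big((H_n^i)_i,(H^i)_i\big)\le C\varepsilon$. If the signs of the columns of the $H_n^i$ are changed so that their diagonals become non-negative, the resulting family has exactly the law of $(H^i)_i$. Without this change, $\mathrm{KL}(H_n^i\,\|\,H^i)=+\infty$ whenever $q_i\ge2$.
\end{theorem}

For fixed $\Sigma$, parts $(i)$ and $(iv)$ give the first two limits of Theorem \ref{thmRP} in total variation at rate $1/n$. By $(iv)$, the conjectured KL convergence fails as stated, and only because of the sign convention.

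Part $(ii)$ cannot be read off the linearization of $Z_n$, which is $\sqrt n\off(\Delta^{-1/2}\ECM\Delta^{-1/2})$. For the latter, a product of three entries around a triangle has mean $n^{-1/2}$, whereas the cubic term in $\Upsilon$ corresponds to a mean $-\frac12n^{-1/2}$.

\subsection{Approximation by a shifted $\chi^2$ distribution}

Set $N=ng^2$ and $\eta=\sqrt{d/N}$, so that $\varepsilon=\eta^2\sqrt D$. Define
\begin{align*}
\fb&=\sum_{i=1}^rq_i\left[\frac54\Big(\sum_{j\ne i}\frac{q_j\lambda_j}{\lambda_i-\lambda_j}\Big)^2
+\frac{3q_i}4\sum_{j\ne i}\frac{q_j\lambda_i^2}{(\lambda_i-\lambda_j)^2}
+\frac d6\sum_{j\ne i}\frac{q_j\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\right],\\
\fb_0&=\fb-\sum_{i=1}^rq_i\Big(\sum_{j\ne i}q_j\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)\Big(\sum_{j\ne i}\frac{q_j\lambda_j}{\lambda_i-\lambda_j}\Big).
\end{align*}
Note that $0<\fb\le5dD/g^2$, so that $\fb/n\le5\varepsilon\sqrt D$.

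\begin{theorem}\label{chi}
There are absolute constants $c_1,c_2,C>0$ with the following property. If $L^2\eta\le c_1$, then there exist a random variable $\chi_n\sim\chi^2_D$ and an event $\Omega_n^*$ of probability at least $1-Ce^{-c_2\sqrt N}$ such that
\[
\E\Big[\,\big|\hS-\chi_n-\fb/n\big|\,;\ \Omega_n^*\Big]\le C\big(\eta\sqrt D+\eta^3D\big).
\]
The same holds with $(S_n,\fb_0)$ in place of $(\hS,\fb)$.
\end{theorem}

In the two corollaries below, all the parameters may depend on $n$. The first shows that the condition $\varepsilon\to0$ in Theorem \ref{main} cannot be weakened, in its dependence on the multiplicities or on the gap.

\begin{corollary}\label{sharp}
Let $r=2$, $\lambda_1\le\frac43\lambda_2$ and $\eta\to0$. Then $\TV(G_n^1,G^1)=\TV(Z_n,Z)=\TV(W_n,Z)$. This distance tends to $0$ if and only if $\varepsilon\to0$, and it tends to $1$ if $\varepsilon\to\infty$.
\end{corollary}

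\subsection{Confidence regions}

Let $\widehat\fb$ be $\fb$ evaluated at the $\widehat\lambda_i$. Let $R^*_{n,\alpha}$ be defined like $R_{n,\alpha}$, with the threshold $\chi^2_D(1-\alpha)+\widehat\fb/n$.

\begin{corollary}\label{regions}
Fix $\alpha\in(0,1)$.

\smallskip\noindent
$(i)$ If $d^3D=o(N^3)$, then $\Pr(F^\I(\Sigma)\in R^*_{n,\alpha})\to1-\alpha$, while
\[
\Pr\big(F^\I(\Sigma)\in R_{n,\alpha}\big)=\Pr\big(\chi^2_D\le\chi^2_D(1-\alpha)-\fb/n\big)+o(1).
\]
The latter tends to $1-\alpha$ if and only if $\fb=o(n\sqrt D)$.

\smallskip\noindent
$(ii)$ Assume that $L^2\eta\to0$ and that $\fb g^2/(dD)$ is bounded away from $0$. Then the coverage of $R_{n,\alpha}$ tends to $1-\alpha$ if and only if $\varepsilon\to0$, and it tends to $0$ if $\varepsilon\to\infty$.
\end{corollary}

The assumption on $\fb$ in $(ii)$ holds for fixed eigenvalues and arbitrary multiplicities, because $\fb\ge\frac13dD\min\sigma_{ij}^2$. It also holds for full flags with $g$ bounded below, because then $\fb\ge\frac34D$ and $\sum_{j\ne i}\lambda_j/(\lambda_i-\lambda_j)\le-(i-1)+g^{-2}$. In these models, $R_{n,\alpha}$ breaks down at $d\asymp n^{2/3}$ when $D\asymp d$, and at $d\asymp n^{1/2}$ when $D\asymp d^2$. The corrected regions remain valid for $d=o(n^{3/4})$ and $d=o(n^{3/5})$ respectively.

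\section{Conclusion}\label{sec5}

Two quantities govern the Gaussian approximation of the sample flag. The first, $\varepsilon$, controls each PS, the Haar part and the statistic $\hS$. The second, $T/n$, concerns the joint law, and a change of coordinates removes it. Two questions remain.

\smallskip\noindent
$(i)$ Can $d$ and $g$ be replaced, for one PS, by a relative rank and a local gap? Our bound is sharp in the sense of Corollary \ref{sharp}, but we do not claim that it is sharp for every spectrum. In particular it does not cover the infinite-dimensional settings in which \cite{KL,Lof,JW} treat real-valued statistics.

\smallskip\noindent
$(ii)$ What are the analogues of $\Upsilon$ and $\fb$ for non-Gaussian data? The exact law in Theorem \ref{main}$(iv)$ uses only invariance under $O(\I)$, so it holds for elliptical laws with a density. The other results rely on Gaussianity.

\section{Appendix: proofs of Theorems \ref{main} and \ref{chi}}

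We assume throughout that $L^2\eta\le c_1$, where $c_1$ is small compared with $c_0$. This is no restriction for the bounds by $C\varepsilon$ in Theorem \ref{main}. Indeed $r^2\le4D$ gives $(L^2\eta)^2\lesssim\varepsilon$, so these bounds are trivial otherwise. The proofs of the other assertions of Theorem \ref{main} do not use the assumption. Note that it implies $L^8\lesssim d\le N$.

We use three standard facts on a standard Gaussian vector $\xi$. For locally Lipschitz $F$ of polynomial growth,
\begin{equation}\label{poinc}
\operatorname{Var}F(\xi)\le\E|\nabla F(\xi)|^2,\qquad
\E|F(\xi)-\E F(\xi)|\le\sqrt{\pi/2}\ \E|\nabla F(\xi)| ,
\end{equation}
where $|\nabla F|$ is the Euclidean norm; see \cite{Pis} for the second inequality. The third fact is hypercontractivity: the $L^p$ norms of a polynomial in $\xi$ of bounded degree are equivalent, with constants independent of the dimension.

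\subsection{Localization}

Let $\Xi=\Delta^{-1/2}\ECM\Delta^{-1/2}-I_d=X'X/n-I_d$, where $X$ is an $n\times d$ standard Gaussian matrix, and let $\zeta=Z/\sqrt n$.

\begin{lemma}\label{moments}
Let $y$ be $\Xi$ or $\zeta$. For each fixed $k$, we have $\E\nu(y)^k\lesssim\eta^k$ and $\E\|\off y\|_F^k\lesssim(D/n)^{k/2}$. Moreover $\Pr(|y|>\theta/8)\le Ce^{-c_2\sqrt N}$.
\end{lemma}

\begin{proof}
For unit vectors $u,v$, each of $u'(\off y)v$, $u'(\dg y)v$ and $g\,u'A(y)v$ has the form $\tr(Fy)$ with $F$ symmetric and $\|F\|_F\le1$. Bernstein's inequality and a union bound over $\frac14$-nets of the sphere give
\[
\Pr\left(g\nu(y)>C\Big(\sqrt{\tfrac{d+s}n}+\tfrac{d+s}n\Big)\right)\le e^{-s},\qquad s\ge0.
\]
This yields the moments of $\nu$. Since $\sqrt{d/n}\le c_1\theta/c_0$, taking for $s$ a small multiple of $n\theta^2=c_0^2N/L^4\gtrsim\sqrt N$ yields the last claim. Finally $\E\|\off y\|_F^2=2D/n$, and hypercontractivity gives the other moments.
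\end{proof}

On the event $\Omega_n=\{\Xi\in\Phi(\cU)\}$, set $x=z+\beta=\Phi^{-1}(\Xi)$. By \eqref{QBQ} and Lemma \ref{polar}, we have $\ECM=QBQ'$ and $Q_n=Q(z)$ on $\Omega_n$. By Lemmas \ref{inverse} and \ref{moments}, for fixed $k,l$,
\begin{equation}\label{mom}
\E\big[\nu(x)^k\|z\|_F^l\,;\Omega_n\big]\lesssim\eta^k(D/n)^{l/2}.
\end{equation}

Let $\omega(x)$ be the piecewise linear function of $|x|$ equal to $1$ for $|x|\le\theta/4$ and to $0$ for $|x|\ge\theta/2$. Set $\omega=0$ outside $\Omega_n$, and put $\E_\omega F=\E[\omega F]$ and $\Omega_n^*=\{\omega=1\}$. By Lemma \ref{inverse}, $\Omega_n^*$ contains $\{|\Xi|\le\theta/8\}$.

We call a quantity \textit{negligible} if it is $O(N^Ce^{-\sqrt N/C})$. It is then $O(1/N)$, hence both $O(\varepsilon)$ and $O(\eta\sqrt D)$. The terms produced by the cutoff will be negligible because, on $\cU$,
\begin{equation}\label{crude}
\sqrt n\,\|z\|_F\le N,\qquad \|\nabla\omega\|_F\le4\theta^{-1}\mathbf 1_{\omega<1}\lesssim\sqrt n\,\mathbf 1_{\omega<1}\quad\text{a.e.}
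\end{equation}

\subsection{The score of the sample flag}

The differential of $(Y,B)\mapsto QBQ'$, conjugated by $Q'$, is $\dot B+[Q'\dot Q,B]$. Its off-diagonal part is $[\cJ\dot Y,B]$, which does not involve $\dot B$. So the Wishart density shows that, on $\Omega_n$, the variable $x$ has the density
\begin{equation}\label{density}
p(x)\propto J(z)\,\det(I_d+\beta)^{\frac{n-d-1}2}\exp\Big(-\frac n2\tr\big((I_d+M)(I_d+\beta)\big)\Big)\prod_{a<b,\ a\not\sim b}(\mu_a-\mu_b),\qquad x\in\cU .
\end{equation}
The variables $z$ and $\beta$ interact only through $\tr(M\beta)$. Although $\beta$ has size $g\eta$, the next lemma shows that its conditional mean given $z$ has size $g\eta^2$. Set
\[
\kappa_{ab}=\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b},\qquad \rho_a=\sum_{b\not\sim a}\kappa_{ab},\qquad \rho=\mathrm{Diag}(\rho_a),\qquad \overline\beta(z)=\frac\rho n-M_2 .
\]
Then $\|\overline\beta\|\lesssim g(\nu^2+\eta^2)$.

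\begin{lemma}\label{haff}
For every $z\in\cU\cap\fs$ and $V\in\fd$,
\[
\left|\int\tr\big(V(\beta-\overline\beta)\big)\,\omega p\,d\beta\right|\lesssim g\|V\|_1\int\big(\nu^3+\nu\eta^2+\mathbf 1_{\omega<1}\big)\,p\,d\beta .
\]
\end{lemma}

\begin{proof}
Consider the vector field $\xi(\beta)=V+\frac12(V\beta+\beta V)$ on $\fd$. Its divergence is $\frac12\sum_i(q_i+1)\tr V^{(i,i)}$. Write $B_i=B^{(i,i)}$. Along $\xi$, the logarithms of the last three factors of \eqref{density} have derivatives
\[
\frac{n-d-1}2\tr V,\qquad -\frac n2\tr\big(V(I_d+M)(I_d+\beta)\big),\qquad
\sum_i\sum_b\tr\big(V^{(i,i)}B_i(B_i-\mu_b)^{-1}\big),
\]
where $b$ runs over the $d-q_i$ indices outside block $i$. Let $\widehat\rho\in\fd$ have the blocks $\sum_b(B_i+\mu_b)(B_i-\mu_b)^{-1}$. Adding the four terms gives
\[
\operatorname{div}(p\,\xi)=\tfrac12\,p\,\tr\big(V(\widehat\rho-n(\beta+M+M\beta))\big).
\]
Multiply by $2\omega/n$ and integrate by parts. The cutoff contributes at most $C\|V\|(n\theta)^{-1}\int\mathbf 1_{\omega<1}\,p\,d\beta$, and $(n\theta)^{-1}\lesssim g$. It remains to note that $\|M+M\beta-M_2\|\lesssim g\nu^3$, and that $\|\widehat\rho-\rho\|/n\lesssim g\nu\eta^2$. The last bound follows from
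\begin{equation}\label{kappa}
\left|\frac{\mu_a+\mu_b}{\mu_a-\mu_b}-\kappa_{ab}\right|=\frac{2|\mu_a\lambda_b-\mu_b\lambda_a|}{|\mu_a-\mu_b||\lambda_a-\lambda_b|}\lesssim\frac{\|\beta\|}{g^2}\le\frac\nu g .
\end{equation}
\end{proof}

\begin{proposition}\label{score}
The function $f(z)=\int\omega p\,d\beta$ is Lipschitz with compact support in $\cU\cap\fs$, and
\[
\nabla f=-\frac n2\Big(z+\frac12\off(z^2)\Big)f+e,\qquad
\|e(z)\|_F\lesssim\int\Big(n(\nu^2+\eta^2)\|z\|_F+\sqrt n\,N\,\mathbf 1_{\omega<1}\Big)p\,d\beta .
\]
In particular, $\int\|e\|_F\,dz\lesssim\sqrt n\,\varepsilon$.
\end{proposition}

\begin{proof}
For $h\in\fs$, \eqref{density} gives
\begin{equation}\label{dlogp}
\partial\log p[h]=\partial\log J[h]-\frac n2\tr\partial M[h]-\frac n2\tr(\partial M[h]\,\beta),
\end{equation}
where $J$ is now viewed as a function of $z$. The first term is $O(n\eta^2\|z\|_F\|h\|_F)$ by Lemma \ref{jac}. By Lemma \ref{trM}, the second is $-\frac n2\langle z+\frac12\off(z^2),h\rangle+O(n\nu^2\|z\|_F\|h\|_F)$. We integrate the third in $\beta$ using Lemma \ref{haff} with $V=\partial M[h]$, together with \eqref{nuclear} and the bound on $\overline\beta$. The terms supported on $\{\omega<1\}$, including the derivative of $\omega$, are bounded by \eqref{crude}. The last claim follows from \eqref{mom}.
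\end{proof}

\subsection{Gaussian coordinates}

We call a quadratic map $\cQ:\fs\to\fs$ \textit{admissible} if $\cQ=g\cO_2$, if $\cQ(z)_{ab}=\sum_c\gamma_{abc}z_{ac}z_{cb}$ with $|\gamma_{abc}|\lesssim1/g$, and if
\[
\langle z,\cQ(z)\rangle=\tfrac16\tr z^3 .
\]

\begin{proposition}\label{master}
Let $\cQ$ be admissible, and let $\psi=g\cO_3$ be a function of $z$ with values in $\fs$. Then any random element of $\fs$ equal to $\sqrt n\,(z+\cQ(z)+\psi(z))$ on $\Omega_n$ is within $C\varepsilon$ of $Z$ in total variation.
\end{proposition}

\begin{proof}
\textit{First part: the case $\psi=0$.} Lemma \ref{inverse} applies to $w(z)=z+\cQ(z)$. Let $\phi(y)\propto\exp(-n\|y\|_F^2/4)$ be the density of $\zeta$, and set
\begin{equation}\label{pi}
\pi(z)=\phi(w(z))\det(\mathrm{id}+\partial\cQ_z),\qquad z\in\cU\cap\fs,
\end{equation}
where $\partial\cQ_z$ is the differential of $\cQ$ at $z$. This operator is linear in $z$, and its Hilbert--Schmidt norm is $O(\sqrt d\|z\|_F/g)$. Its trace is zero, because $\cQ(z)_{ab}$ does not involve $z_{ab}$. Hence
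\[
\partial\log\det(\mathrm{id}+\partial\cQ_z)[h]=\tr\Big(\big((\mathrm{id}+\partial\cQ_z)^{-1}-\mathrm{id}\big)\partial\cQ_h\Big)=O\big(n\eta^2\|z\|_F\|h\|_F\big).
\]
Also $\|w\|_F^2=\|z\|_F^2+\frac13\tr z^3+\cR_2$. So $\nabla\log\pi=-\frac n2(z+\frac12\off(z^2))$, up to an error of Frobenius norm $O(n(\nu^2+\eta^2)\|z\|_F)$.

Define $F=(f/\pi)\circ w^{-1}$, extended by zero. It is Lipschitz with compact support. By Proposition \ref{score} and \eqref{mom},
\[
\E\|\nabla F(\zeta)\|_F\le2\int\|\nabla f-f\nabla\log\pi\|_F\,dz\lesssim\sqrt n\,\varepsilon .
\]
The second inequality of \eqref{poinc}, rescaled, gives $\E|F(\zeta)-\E F(\zeta)|\lesssim\varepsilon$. Now $\E F(\zeta)=\E\omega$, and the law of $w(z)$, defined arbitrarily outside $\Omega_n$, is the sum of $F\phi\,dy$ and a measure of negligible mass $1-\E\omega$. Thus $\TV(w(z),\zeta)\lesssim\varepsilon$.

\textit{Second part: the general case.} For $c_0$ small, $\widetilde\psi=\psi\circ w^{-1}$ is $\frac12$-Lipschitz, and it vanishes at $0$. By Kirszbraun's theorem it extends to $\fs$ with the same Lipschitz constant. By the first part, it suffices to compare $\zeta+\widetilde\psi(\zeta)$ with $\zeta$. The map $\mathrm{id}+\widetilde\psi$ is a bi-Lipschitz bijection. A change of variables and a Gaussian integration by parts give
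\begin{align*}
\mathrm{KL}\big(\zeta+\widetilde\psi(\zeta)\,\|\,\zeta\big)
&=\frac n4\E\|\widetilde\psi(\zeta)\|_F^2+\E\big[\tr\partial\widetilde\psi_\zeta-\log\det(\mathrm{id}+\partial\widetilde\psi_\zeta)\big]\\
&\le\frac n4\E\|\widetilde\psi(\zeta)\|_F^2+\E\|\partial\widetilde\psi_\zeta\|_{\mathrm{HS}}^2 .
\end{align*}
If $|\zeta|<\theta/2$, Lemma \ref{inverse} gives $\|\widetilde\psi(\zeta)\|_F\lesssim\nu(\zeta)^2\|\zeta\|_F$ and $\|\partial\widetilde\psi_\zeta\|_{\mathrm{HS}}\lesssim\sqrt D\,\nu(\zeta)^2$. Otherwise these quantities are at most $\|\zeta\|_F$ and $\sqrt D$, and their contribution is negligible. By Lemma \ref{moments}, the divergence is $O(\eta^4D)=O(\varepsilon^2)$. Pinsker's inequality ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Proof of $(iii)$}

Since $z_2$ is skew-symmetric, \eqref{dG} gives $Z_n=\sqrt n(z+g\cO_3)$ on $\Omega_n$. Hence $W_n=\sqrt n(z+\frac16\off(z^2)+g\cO_3)$. The map $\frac16\off(z^2)$ is admissible, so Proposition \ref{master} applies.

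\subsubsection{Proof of $(i)$}

We complete the $i$-th column block of $\delta\cG$ into a system of Gaussian coordinates. Write $P=P_0^i$ and $z_\perp=(I_d-P)z(I_d-P)$, and set
\[
\cQ(z)=\tfrac12(z_2P-Pz_2)+\off\Big(\tfrac16z_\perp^2+\tfrac12(A'Pz+zPA)\Big).
\]
Since $A+A'=z$, the inner product of $z$ with the first term is
\[
\tr(PzAz)-\tr(Pz^2A')=\tfrac12\tr(Pz^3)-\tr(Pz^2A').
\]
With the second term it is $\frac16\tr z_\perp^3+\tr(Pz^2A')$. As $PzP=0$, we have $\tr z^3=\tr z_\perp^3+3\tr(Pz^3)$. So $\cQ$ is admissible. Moreover $\cQ(z)P=\frac12z_2P$, because the diagonal blocks of $z$, $A$ and $z_2$ vanish.

Let $F=\delta\cG-z-\frac12z_2=g\cO_3$ and $\psi=FP+PF'\in\fs$. Then $(z+\cQ+\psi)P=\delta(\cG)P$. By Lemma \ref{polar}, the linear map $Z\mapsto G^i$ of \eqref{Gi} sends $\sqrt n(z+\cQ+\psi)$ to $G_n^i$ on $\Omega_n$. The claim follows from Proposition \ref{master}.

\subsubsection{Proof of $(ii)$}

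Put $\tau=\sqrt{T/n}$ and $\ell_0=-\tr Z^3/(12\sqrt n)-\tau^2/8$. The variable $\tr Z^3$ is symmetric with variance $36T$, so $\operatorname{Var}\ell_0=\tau^2/4$. Hence $\Upsilon\le\min(1,\E|\ell_0|)\lesssim\tau$, and $1-\Upsilon\lesssim\tau^{-2}$ by Chebyshev's inequality. Hypercontractivity and the Paley--Zygmund inequality give $\Pr(\ell_0\le-\tau/4)\gtrsim1$, whence $\Upsilon\gtrsim\min(1,\tau)$.

For the main claim we may assume $\varepsilon\le1$. Take $\cQ(z)=\frac16\off(z^2)$ in \eqref{pi}. Then $W_n/\sqrt n=w(Z_n/\sqrt n)$, the map $w$ is injective on $\cU\cap\fs$, and $Z_n/\sqrt n\in\cU$ on $\Omega_n^*$. So, by $(iii)$, the law of $Z_n/\sqrt n$ and the measure $\pi\mathbf 1_\cU\,dz$ differ by $O(\varepsilon)$ on every Borel set. Therefore
\[
\TV(Z_n,Z)=\E\big[(1-e^\ell)_+\,;\zeta\in\cU\big]+O(\varepsilon),\qquad \ell=\log(\pi/\phi)(\zeta).
\]
Explicitly, with $\Lambda h=\frac16\off(\zeta h+h\zeta)$,
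\[
\ell=-\frac{\tr Z^3}{12\sqrt n}-\frac{\|\off(Z^2)\|_F^2}{144\,n}+\log\det(\mathrm{id}+\Lambda).
\]
The operator $\Lambda$ on $\fs$ is self-adjoint and traceless. Its norm is at most $\|\zeta\|/3$, and $\tr\Lambda^2=\sum^*Z_{ab}^2/(36n)$. So the last term is $-\frac12\tr\Lambda^2+O(\|\zeta\|\tr\Lambda^2)$. This remainder has $L^2$ norm $O(\tau^2\sqrt{d/n})=O(\tau\varepsilon)$, since $T\le dD$.

Both $\|\off(Z^2)\|_F^2$ and $\sum^*Z_{ab}^2$ have mean $6T$. Their gradients are $O(\|Z\|^2\|Z\|_F)$ and $O(d\|Z\|_F)$, so their variances are $O(d^2D)$ by \eqref{poinc}. As $\frac6{144}+\frac6{72}=\frac18$, we obtain
\[
\|\ell-\ell_0\|_{L^2}\lesssim(1+\tau)\,\varepsilon ,
\]
where we set $\ell=\ell_0$ on the negligible event $\{\zeta\notin\cU\}$.

If $\tau\le1$, this suffices, because $s\mapsto(1-e^s)_+$ is $1$-Lipschitz. If $\tau>1$, the event $\mathcal E=\{\max(\ell,\ell_0)>-\tau^2/16\}$ has probability $O(\tau^{-2})$ by Chebyshev's inequality, and
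\[
\big|(1-e^\ell)_+-(1-e^{\ell_0})_+\big|\le|\ell-\ell_0|\,\big(\mathbf 1_{\mathcal E}+e^{-\tau^2/16}\big).
\]
By the Cauchy--Schwarz inequality, the expectation is again $O(\varepsilon)$.

\subsubsection{Proof of $(iv)$}

Let $R$ be Haar distributed on $O(\I)$ and independent of the sample. Then $R\ECM R'$ has the law of $\ECM$. Up to the signs of its columns, its matrix of eigenvectors is $RE_n=(RQ_nR')(RH_n)$, and this is the factorization of Lemma \ref{polar}. Since $RH_n$ is Haar distributed on $O(\I)$, the re-signed family has the law of $(H^i)_i$. Consequently, the total variation distance is at most $\sum_a\Pr((H_n)_{aa}<0)$.

Let $h_a$ be the $a$-th column of $H_n$, let $h_a^*=\dg(Q_n)h_a$, and let $\vartheta_a\in[0,\pi/2)$ be the angle between them. For the rotated sample, the $a$-th diagonal entry of the factor in $O(\I)$ is negative exactly when $(Rh_a)_a$ and $(Rh_a^*)_a=(RE_n)_{aa}$ have opposite signs. The $a$-th row of $R$ is uniform on the unit sphere of the block of $a$. Therefore
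\[
\Pr\big((H_n)_{aa}<0\big)=\E\vartheta_a/\pi .
\]
As $\sin\vartheta_a\le\|h_a^*-h_a\|$, we have $\sum_a\vartheta_a\lesssim\sqrt d\,\|\dg Q_n-I_d\|_F$. On $\Omega_n$, $\dg Q_n-I_d=\cO_2$. So \eqref{mom} gives $\sum_a\E\vartheta_a\lesssim\sqrt d\,\eta\sqrt{D/N}=\varepsilon$.

Finally, let $a\neq a'$ lie in block $i$. If $\vartheta_a=0$, then $h_a$ is an eigenvector of $\dg Q_n$, and the columns $a$ and $a'$ of $E_n^{(i,i)}$ are orthogonal. Since $q_i<d$, this orthogonality fails on a non-empty open subset of $O(d)$, which is invariant under sign changes of the columns. That subset has positive probability, because the Wishart density is positive. So $H_n^i$ has a negative diagonal entry with positive probability. Its law is not absolutely continuous with respect to that of $H^i$, and the divergence is infinite. \qed

\subsection{Proof of Theorem \ref{chi}}

We write $\approx$ for equality up to $O(\eta\sqrt D+\eta^3D)$. Since $D\le d^2$, this error absorbs
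\begin{equation}\label{absorb}
D\sqrt r/N\le\eta^2D^{3/4}\le\eta\sqrt D+\eta^3D .
\end{equation}

\subsubsection{A coupling}

For $j\geq2$, let $X_{<j}$ consist of the first $j-1$ column blocks of $X$, and let $\Xi_{<j}$ be the corresponding corner of $\Xi$. The matrix $Z_j=(X_{<j}'X_{<j})^{-1/2}X_{<j}'X^{(j)}$ is standard Gaussian and independent of $X_{<j}$. We realize $Z$ by placing $Z_j$ above the $j$-th diagonal block, and set $\chi_n=\frac12\|Z\|_F^2\sim\chi_D^2$. The same part of $\sqrt n\,\Xi$ equals $(I+\Xi_{<j})^{1/2}Z_j$. With \eqref{Phi}, this gives on $\Omega_n$
\begin{equation}\label{couple}
\|z-\zeta\|_F\lesssim\nu(\Xi)\big(\|\off\Xi\|_F+\|\zeta\|_F\big).
\end{equation}

Moreover $\frac n2\|\off\Xi\|_F^2-\chi_n=\sum_j\tr(Z_j'\Xi_{<j}Z_j)$. The conditional means of these terms add up to $\sum_jq_j\tr\Xi_{<j}$. This is a combination of the independent centered variables $\Xi_{aa}$, with coefficients at most $d-q_a$, so its variance is $O(dD/n)$. The rest is a martingale of variance $\sum_j2q_j\E\|\Xi_{<j}\|_F^2=O(dD/n)$. Hence
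\begin{equation}\label{linear}
\E\big|\tfrac n2\|\off\Xi\|_F^2-\chi_n\big|\lesssim\eta\sqrt D .
\end{equation}

\subsubsection{Concentration of the remainder}

On $\Omega_n$ we have $S_n=\frac n2\|\delta\cG\|_F^2$ and $\widehat\lambda_i=\lambda_i(1+t_i)$, where $t_i=\tr\beta^{(i,i)}/q_i$. Let $t=\mathrm{Diag}(t_iI_{q_i})$. The map $\beta\mapsto t$ contracts $\|\cdot\|$ and $\|\cdot\|_F$, and $\cG^\sharp$ and $\cG^\flat$ are $\cO_1$. So
\[
\hS=\frac n2\big\|(I_d+t)^{-1/2}\big(\delta\cG+\cG^\sharp t-t\cG^\flat\big)(I_d+t)^{-1/2}\big\|_F^2=\frac n2\|z+g\cO_2\|_F^2 .
\]
By \eqref{Phi}, it follows that $F:=\hS-\frac n2\|\off\Xi\|_F^2=n\cR_1$.

On $\Omega_n$, the differential of $X\mapsto x$ has norm $O(n^{-1/2})$. So $\omega F$ is a Lipschitz function of $X$. Its gradient vanishes outside $\Omega_n$, and is $O(\sqrt n\,\nu\|z\|_F+N^2\mathbf 1_{\omega<1})$ on $\Omega_n$. By \eqref{poinc} and \eqref{mom},
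\[
\operatorname{Var}(\omega F)\lesssim\eta^2D .
\]
The same holds for $S_n$. In view of \eqref{linear} and $\E_\omega\frac n2\|\off\Xi\|_F^2\approx D$, it remains to prove that
\begin{equation}\label{goal}
\E_\omega\hS\approx D+\fb/n,\qquad \E_\omega S_n\approx D+\fb_0/n .
\end{equation}

\subsubsection{Reduction of the mean to a Gaussian integral}

Let $V(z)$ and $\widetilde V(z)$ take values in $\fd$, with $\|V\|_1\lesssim\|z\|_F^2/g$ and $\|V-\widetilde V\|_1\lesssim\nu\|z\|_F^2/g$. Lemma \ref{haff} and \eqref{mom} give
\begin{equation}\label{useHaff}
n\,\E_\omega\tr(V\beta)\approx n\,\E_\omega\tr(V\overline\beta)\approx n\,\E_\omega\tr(\widetilde V\overline\beta).
\end{equation}

First, integration by parts against the vector field $z$ gives $\E_\omega[D+\partial\log p[z]]\approx0$. We expand this by \eqref{dlogp} and Lemmas \ref{trM} and \ref{jac}, and apply \eqref{useHaff} to the pair $(\partial M[z],2M_2)$, as \eqref{nuclear} allows. This yields
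\begin{equation}\label{step1}
\E_\omega\frac n2\|z\|_F^2\approx D+\E_\omega\Big[\frac14\sum\nolimits^*Y_{ab}^2-\frac n4\tr z^3-\frac n4\|z_2\|_F^2-n\tr(M_2\overline\beta)\Big].
\end{equation}

Second, the vector field $\off(z^2)$ is divergence-free, so $\int\langle\nabla f,\off(z^2)\rangle\,dz=0$. Its Frobenius norm is at most $\nu\|z\|_F$. By Proposition \ref{score} and \eqref{mom},
\begin{equation}\label{step2}
n\,\E_\omega\tr z^3\approx-\frac n2\E_\omega\|\off(z^2)\|_F^2 .
\end{equation}

Third, since $\langle z,z_2\rangle=0$, \eqref{dG} gives
\begin{equation}\label{step3}
S_n=\frac n2\|z\|_F^2+\frac n8\|z_2\|_F^2-\frac n6\tr\big(z^2\dg(Y^2)\big)+n\cR_3 .
\end{equation}

Fourth, $\sigma_{ab}^2/\widehat\sigma_{ab}^2=1+\kappa_{ab}(t_a-t_b)+O(\|t\|^2/g^2)$, so that
\[
\hS-S_n=\frac n2\sum_{a\not\sim b}\kappa_{ab}(t_a-t_b)(\delta\cG)_{ab}^2+O\big(n\|z\|_F^2\|t\|^2/g^2\big).
\]
By \eqref{Phi}, $\|t\|\le\max_i|\tr\Xi^{(i,i)}|/q_i+Cg\nu^2$, and the fourth moment of this maximum is $O(r/n^2)$. So the remainder has mean $O(D\sqrt r/N+\eta^4D)\approx0$, by \eqref{absorb}. The main term has the form $n\tr(V\beta)$, with $V(z)$ scalar on each block. Let $V_2\in\fd$ be obtained from $V$ by replacing $\delta\cG$ with $z$, that is,
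\[
\tr(V_2\beta)=\sum_{a\not\sim b}\kappa_{ab}\,t_a\,z_{ab}^2\qquad\text{for all }\beta\in\fd .
\]
By \eqref{dG}, the pair $(V,V_2)$ satisfies the conditions of \eqref{useHaff}. Hence
\begin{equation}\label{step4}
\E_\omega(\hS-S_n)\approx n\,\E_\omega\tr(V_2\overline\beta).
\end{equation}

Combining \eqref{step1}--\eqref{step4}, we get $\E_\omega\hS\approx D+\E_\omega\mathcal P(z)$, where
\[
\mathcal P=\frac14\sum\nolimits^*Y_{ab}^2+\frac n8\|\off(z^2)\|_F^2-\frac n8\|z_2\|_F^2-n\tr(M_2\overline\beta)-\frac n6\tr\big(z^2\dg(Y^2)\big)+n\tr(V_2\overline\beta).
\]
For $S_n$, the last term is absent. The quadratic part of the polynomial $\mathcal P$ is a combination of the $z_{ab}^2$ with coefficients $O(d/g^2)$, and its quartic part is $n\cR_2$. By homogeneity, $\|\nabla\mathcal P\|_F\lesssim n(\nu^2+\eta^2)\|z\|_F$ on all of $\fs$. So \eqref{couple}, Lemma \ref{moments} and \eqref{mom} give $\E_\omega\mathcal P(z)\approx\E\mathcal P(\zeta)$.

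\subsubsection{The Gaussian integral}

Let $k_{ab}=\lambda_a/(\lambda_a-\lambda_b)=(1+\kappa_{ab})/2$, and set
\[
m_a=d-q_a,\qquad u_a=\sum_{b\not\sim a}\sigma_{ab}^2,\qquad v_a=\sum_{b\not\sim a}k_{ab}^2=u_a+\frac{m_a+\rho_a}2 .
\]
We have $\sum_{b\not\sim a}\kappa_{ab}^2=m_a+4u_a$ and $(z_2)_{bc}=\sum_a(k_{ab}-k_{ac})z_{ab}z_{ac}$. For $a,a'$ in the same block,
\[
(M_2)_{aa'}=\sum_bk_{ab}z_{ab}z_{a'b},\qquad (Y^2)_{aa'}=-\sum_b\sigma_{ab}^2z_{ab}z_{a'b}.
\]
By homogeneity, $n\E\mathcal P(\zeta)$ is the weighted sum of the expectations in the following table, computed at $z=Z$. Each expectation is the sum over $a$ of the last column, up to $O(D/g^2)$. This error comes from the products in which all four factors are the same entry of $Z$, and it is absorbed by \eqref{absorb}.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{|c|c|c|}
\hline
\text{term}&\text{weight}&\text{summand of the expectation}\\
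\hline
\sum^*Y_{ab}^2&1/4&u_a(m_a-q_a)\\
\|\off(z^2)\|_F^2&1/8&m_a(m_a-q_a)\\
\|z_2\|_F^2&-1/8&\frac12(m_a^2+4m_au_a-\rho_a^2)\\
\tr\big(M_2(\rho-M_2)\big)&-1&\frac14(\rho_a^2-m_a^2)-q_av_a\\
\tr\big(z^2\dg(Y^2)\big)&-1/6&-(m_a+q_a)u_a\\
\tr\big(V_2(\rho-M_2)\big)&1&\frac12\rho_a(\rho_a-m_a)\\
\hline
\end{array}
\]
The weighted sum of the last column is
\[
\frac5{16}(\rho_a-m_a)^2+\frac34q_av_a+\frac d6u_a+\frac d8\rho_a .
\]
Now $\sum_a\rho_a=0$ and $\rho_a-m_a=2\sum_{b\not\sim a}\lambda_b/(\lambda_a-\lambda_b)$. So the sum over $a$ is $\fb$, and it is $\fb_0$ without the last row. This proves \eqref{goal}, and Theorem \ref{chi}. \qed

\subsection{Proof of Corollaries \ref{sharp} and \ref{regions}}

If $L^2\eta\to0$, then $N\to\infty$, and Theorem \ref{chi} gives
\begin{equation}\label{final}
\frac{\hS-D}{\sqrt D}=\frac{\chi_n-D}{\sqrt D}+\frac{\fb}{n\sqrt D}+O_P(\eta+\eta\varepsilon).
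\end{equation}
The same holds for $(S_n,\fb_0)$. Along subsequences we may assume that $D$ is constant or tends to infinity. In both cases $(\chi_n-D)/\sqrt D$ converges in law, and the limiting distribution function is continuous and strictly increasing on its support.

The assumption of Corollary \ref{regions}$(i)$ reads $\eta\varepsilon\to0$. It implies $L^2\eta\to0$, since $L^2\lesssim D^{1/6}$. The claims on $R_{n,\alpha}$ then follow from \eqref{final}. The bound \eqref{kappa} also holds with $\widehat\lambda$ in place of $\mu$, so $|\widehat\fb-\fb|\lesssim\nu dD/g^2$ on $\Omega_n$. Thus $(\widehat\fb-\fb)/(n\sqrt D)=O_P(\eta\varepsilon)$, which proves the claim on $R^*_{n,\alpha}$.

In Corollary \ref{regions}$(ii)$, the shift $\fb/(n\sqrt D)$ is of exact order $\varepsilon$. Along a subsequence on which $\varepsilon$ is bounded, $(i)$ applies. Along one on which $\varepsilon\to\infty$, the shift dominates the other terms in \eqref{final}, and the coverage tends to $0$.

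In Corollary \ref{sharp}, we have $G_n^2=-G_n^1$ and $\off(Z_n^2)=0$. So the three distances coincide, and $S_n=\frac12\|Z_n\|_F^2$. Moreover
\[
\fb_0=D\,\frac{q_1\lambda_1^2+q_2\lambda_2^2-\frac23d\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\ge dD\,\frac{\lambda_2(\lambda_2-\frac23\lambda_1)}{(\lambda_1-\lambda_2)^2}\ge\frac{dD}{16g^2}.
\]
By \eqref{final} for $S_n$, the Kolmogorov distance between $S_n$ and $\chi_D^2$ does not tend to $0$ unless $\varepsilon\to0$, and it tends to $1$ if $\varepsilon\to\infty$. This distance is at most $\TV(Z_n,Z)$. The converse is Theorem \ref{main}$(i)$. \qed

\end{document}
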